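# Why Does Bounded Self-Join Width Make Relevance as Easy as Evaluation?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of deciding whether a fact $f$ of a database $D$ is *relevant* to a Boolean conjunctive query (CQ) $q$, meaning that $f$ lies in an inclusion-minimal subset of $D$ satisfying $q$. Bienvenu, Figueira, and Lafourcade (2026) proved that, for CQs of bounded self-join width, this problem is NP-complete, and LogCFL-complete when hypertree width is bounded as well. We give a short proof of their theorem in full generality. It rests on one elementary lemma: whether a homomorphic image of $q$ is minimal can be seen by substituting constants for the self-join variables alone and comparing the resulting sets of atoms. No equivalence relations, cores or inequality atoms are needed. We also give a short proof of their upper bounds for DL-Lite$_{\mathcal R}$ ontology-mediated queries of bounded interaction width over consistent knowledge bases.

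## 1 Introduction

One way to explain why a query holds is to point to a *minimal support*, that is, a set of facts that satisfies the query and from which nothing can be removed. The facts occurring in such sets are called *relevant*. The complexity of recognizing them has been examined for a range of ontology languages (Ceylan et al. 2019; 2020). Already for plain conjunctive queries (CQs), the problem is $\Sigma^p_2$-complete (Vaicenavičius 2020), whereas evaluation is NP-complete.

Bienvenu, Figueira, and Lafourcade (2026), henceforth BFL, traced this gap to self-joins. The *self-join width* of a query counts the variables on which two atoms with a common instance differ. The main theorem of BFL (their Theorem 4.5) says that, when this width is bounded, relevance is NP-complete, and LogCFL-complete if hypertree width is also bounded.

Their proof, the only one we know of, adapts a method for counting minimal supports (Bienvenu, Figueira, and Lafourcade 2025a). It enumerates equivalence relations on the self-join variables and the constants, collapses the query along each one, and adds inequalities to forbid further collapses. It then retains the collapsed queries that are cores and are minimal in the homomorphism preorder on queries with inequalities. One must show that the retained queries capture exactly the minimal supports, which uses two claims from the earlier work. One must also show that they can be recognized in logarithmic space and that their hypertree width stays bounded.

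**Contributions** Our main contribution is a proof of this theorem that dispenses with the whole construction. We substitute database constants for the self-join variables and leave the other variables as they are. A position-by-position comparison shows that inclusions between homomorphic images correspond to inclusions between these partially instantiated queries (Lemma 4.3), and the algorithm follows directly. As in the original theorem, queries may have constants and unbounded arity, and the algorithm checks the width bounds itself. Table 1 compares the two proofs.

| | BFL | This paper |
|---|---|---|
| Objects enumerated | equivalence relations | assignments of at most $k$ variables |
| Minimality test | cores and homomorphisms between queries with inequalities | set inclusion |
| Query evaluated | collapsed CQ with inequalities | $q$ with constants substituted |
| Bound on its hypertree width | $\ell+k$ | $\ell$ |
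| Imported claims on homomorphic images | two | none |

*Table 1: The two proofs, for self-join width at most $k$ and hypertree width at most $\ell$.*

Our second contribution is a short proof of the companion result for ontology-mediated queries (OMQs) with a DL-Lite$_{\mathcal R}$ ontology and bounded *interaction width* (BFL, Theorem 5.11). A single decomposition lemma replaces the distinction between two types of facts. It leads to the evaluation of an ordinary CQ, so no algorithm for bounded-depth ontologies is required.

Several ingredients come from earlier work. Ameloot et al. (2015) study minimal images under the name of *minimal valuations*. Their Lemma 4.8 compares self-join atoms position by position to obtain a sufficient condition for all valuations to be minimal. BFL note, in the proof of their own Lemma 4.8, that homomorphisms between collapsed queries fix all variables other than the self-join variables. Our lemma applies this rigidity directly to images in the database. We keep BFL's lower-bound argument and their device of pinning one atom to the input fact. For OMQs, we keep their separation of interacting from non-interacting atoms and their observation that shared variables must be mapped to constants. Interaction-free OMQs were first treated by Bienvenu, Figueira, and Lafourcade (2025b).

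**Organization** Section 2 collects standard background. Section 3 defines the problem and proves the lower bounds, and Section 4 proves the main theorem. Section 5, on which the main theorem does not depend, treats OMQs. Section 6 draws a consequence for counting.

## 2 Preliminaries

We fix notation and state the classical results that we use. The last two paragraphs are needed only for OMQs.

**Complexity** LogCFL is the class of problems accepted by nondeterministic polynomial-time machines with logarithmic work space and an auxiliary stack (Sudborough 1978). We have $\mathsf{NL}\subseteq\mathsf{LogCFL}\subseteq\mathsf{P}$. Both NL and LogCFL are closed under complement (Immerman 1988; Szelepcsényi 1988; Borodin et al. 1989). An algorithm in either class can therefore use tests from that class as subroutines, by guessing each answer and verifying it. As usual, the input of a subroutine is recomputed symbol by symbol instead of being stored. All bounds concern combined complexity.

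**Databases and Conjunctive Queries** An *atom* is an expression $\alpha=R(t_1,\dots,t_r)$ whose entries $\alpha[i]=t_i$ are variables or constants. A *fact* is an atom without variables, and a *database* is a finite set of facts. We identify a Boolean CQ with its finite set of atoms. It is *self-join free* if no relation name occurs twice. We write $\mathit{vars}(\cdot)$ and $\mathit{const}(\cdot)$ for the variables and constants of an object.

An *assignment* $\pi$ maps some variables to constants. It acts on atoms by replacing these variables and leaving all other entries unchanged, and $\pi(q)$ is the set $\{\pi(\alpha):\alpha\in q\}$. A *homomorphism* $h:q\to D$ is an assignment of $\mathit{vars}(q)$ with $h(q)\subseteq D$. We write $D\models q$ if one exists, and *evaluation* is the problem of deciding this.

**Tree-like Queries** A *hypertree decomposition* of $q$ is a rooted tree with labels $\chi(t)\subseteq\mathit{vars}(q)$ and $\lambda(t)\subseteq q$ such that:

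- the variables of each atom lie together in some $\chi(t)$;
- the nodes whose $\chi$-label contains a given variable are connected;
- $\chi(t)$ consists of those variables of $\lambda(t)$ that occur in a $\chi$-label at or below $t$.

The *hypertree width* $\mathrm{hw}(q)$ is the least possible value of $\max_t|\lambda(t)|$. The three conditions are preserved if we apply an assignment $\pi$ to the $\lambda$-labels and delete its variables from the $\chi$-labels. Hence
$$\mathrm{hw}(\pi(q))\le \mathrm{hw}(q). \tag{1}$$

For queries of arity at most two, *treewidth*, *acyclicity* and *leaves* refer to the graph that joins two terms when they occur in a common atom.

**Theorem 2.1** (Chandra and Merlin 1977; Wanke 1994; Gottlob, Leone, and Scarcello 2001; 2002)**.** *CQ evaluation is NP-complete. For every fixed $\ell\ge1$, CQs of hypertree width at most $\ell$ can be recognized and evaluated in LogCFL, and so can CQs of treewidth at most $\ell$. Evaluation is LogCFL-hard under logspace reductions for hypertree width $1$.*

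**Ontology-Mediated Queries** A *role* is a binary relation name $R$ or its inverse $R^-$. A *basic concept* is a unary relation name or the projection $\exists P$ of a role $P$ onto its first argument. A DL-Lite$_{\mathcal R}$ *TBox* $\mathcal T$ is a finite set of axioms $E\sqsubseteq F$ and $E\sqsubseteq\neg F$, where $E,F$ are both roles or both basic concepts. An *ABox* $\mathcal A$ is a database of arity at most two. The pair $(\mathcal A,\mathcal T)$ is *consistent* if it has a model. An *OMQ* is a pair $(\mathcal T,q)$ with $q$ a CQ of arity at most two. We write $\mathcal A\models_{\mathcal T}q$ if $q$ holds in every model of $(\mathcal A,\mathcal T)$. Consistency and entailment of axioms are in NL (Artale et al. 2009).

For consistent $(\mathcal A,\mathcal T)$, Calvanese et al. (2007) show that $\mathcal A\models_{\mathcal T}p$ iff $\mathcal A\models p'$ for some CQ $p'$ reachable from $p$ by the steps of their algorithm PerfectRef. A step either unifies two atoms or replaces one atom by one atom, applying a negation-free axiom backwards. The number of atoms never grows. If it is bounded, we can thus keep the current query in logarithmic space (reusing variable names), guess the steps, and finally guess a homomorphism. This gives the following.

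**Fact 2.2.** *For consistent $(\mathcal A,\mathcal T)$ and CQs $p$ with a bounded number of atoms, testing $\mathcal A\models_{\mathcal T}p$ is in NL.*

**Canonical Models** For a fact $f$ consistent with $\mathcal T$, the *canonical model* $I_f$ is a model of $(\{f\},\mathcal T)$ that maps homomorphically into every other model. Its elements are the constants of $f$ and certain *anonymous* words $aP_1\cdots P_n$, where $a\in\mathit{const}(f)$, $n\geq1$, and the $P_i$ are roles. An atom involving an anonymous element either is unary or links a word $w$ to a child $wP$. Whether $wP$ exists, and which atoms hold at $wP$ or link it to $w$, is decided by NL entailment tests involving only $P$ and the last letter of $w$.

We take the anonymous elements of different $I_f$ to be disjoint. If $(S,\mathcal T)$ is consistent, then for every CQ $p$,
$$S\models_{\mathcal T}p\quad\text{iff}\quad p\text{ maps homomorphically into }\textstyle\bigcup_{f\in S}I_f. \tag{2}$$
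Indeed, the union maps into every model of $(S,\mathcal T)$, since its parts share only constants. It is also a model itself. It satisfies the negation-free axioms because each has a single atom as premise, and the remaining axioms because it maps into a model.

## 3 Query Relevance Problem

**Definition 3.1.** A set $S\subseteq D$ *supports* a CQ $q$ if $S\models q$, and it is a *minimal support* if no proper subset does. A fact is *relevant* if some minimal support contains it. For an OMQ $(\mathcal T,q)$ and an ABox $\mathcal A$ consistent with $\mathcal T$, the same notions are defined using $S\subseteq\mathcal A$ and $\models_{\mathcal T}$.

The *relevance problem* for a class of queries takes a query, a database (or consistent ABox) and one of its facts, and asks whether that fact is relevant. Following BFL, we do not treat membership in the class as a promise, so queries outside it must be rejected.

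Every homomorphic image $h(q)\subseteq D$ supports $q$, and every support contains such an image. So **the minimal supports of a CQ are its inclusion-minimal homomorphic images.**

The lower bounds come from evaluation, as in BFL's Proposition 3.8.

**Proposition 3.2.** *Relevance is NP-hard for self-join free CQs, and LogCFL-hard for self-join free CQs of hypertree width $1$.*

*Proof.* Given $q$ and $D$, give each atom of $q$ its own relation name, interpreted by a copy of the original relation. Then add an atom $A(z)$ to the query and a fact $A(c)$ to the database, with $A$ and $z$ fresh. The new query is self-join free, and it has hypertree width $1$ if $q$ does. It has a support iff $D\models q$, and every support contains $A(c)$. So $A(c)$ is relevant iff $D\models q$. The reduction uses logarithmic space, and Theorem 2.1 applies. ∎

## 4 Relevance for Conjunctive Queries

Two atoms $\alpha,\beta$ are *mergeable* if $g(\alpha)$ and $h(\beta)$ are the same fact for some assignments $g$ and $h$.

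**Definition 4.1** (Self-join width; BFL)**.** The set of *self-join variables* of a CQ $q$ is
$$M=\{\alpha[i]\in\mathit{vars}(q) : \alpha,\beta\in q\text{ are mergeable and }\alpha[i]\ne\beta[i]\}.$$
The *self-join width* of $q$ is $|M|$.

In particular, self-join free queries have width $0$. Here is the main theorem.

**Theorem 4.2** (BFL, Theorem 4.5)**.** *Fix $k\ge0$ and $\ell\ge1$. On CQs of self-join width at most $k$, relevance is NP-complete. On those that also have hypertree width at most $\ell$, it is LogCFL-complete.*

Write $h_M$ for the restriction of an assignment $h$ to $M$. Thus $h_M(q)$ is a set of atoms in which the variables outside $M$ are still present.

**Lemma 4.3.** *For all assignments $g,h$ of $\mathit{vars}(q)$,*
$$g(q)\subseteq h(q)\quad\text{iff}\quad g_M(q)\subseteq h_M(q)\text{ and }g,h\text{ agree outside }M.$$

*Proof.* From right to left, substitute the common values of the variables outside $M$ on both sides of the inclusion.

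From left to right, let $\alpha\in q$ and choose $\beta\in q$ with $g(\alpha)=h(\beta)$. Then $\alpha$ and $\beta$ are mergeable (possibly equal). By the definition of $M$, each position $i$ is of one of two kinds.

- The entries $\alpha[i]$ and $\beta[i]$ are the same variable $x\notin M$. Then $g(x)=h(x)$, and both $g_M$ and $h_M$ leave $x$ in place.
- Each of $\alpha[i]$ and $\beta[i]$ is a constant or belongs to $M$. Then $g_M(\alpha)[i]=g(\alpha)[i]=h(\beta)[i]=h_M(\beta)[i]$.

Hence $g_M(\alpha)=h_M(\beta)\in h_M(q)$, and $g,h$ agree on $\mathit{vars}(\alpha)\setminus M$. This holds for every $\alpha\in q$. ∎

Call $\mu:M\to\mathit{const}(D)$ *minimal* if there is no $\nu:M\to\mathit{const}(D)$ with $\nu(q)\subsetneq\mu(q)$.

**Corollary 4.4.** *For every homomorphism $h:q\to D$, the image $h(q)$ is a minimal support iff $h_M$ is minimal.*

*Proof.* The image fails to be a minimal support iff $g(q)\subsetneq h(q)$ for some $g:\mathit{vars}(q)\to\mathit{const}(D)$. By Lemma 4.3, applied to $(g,h)$ and to $(h,g)$, this strict inclusion holds iff $g$ agrees with $h$ outside $M$ and $g_M(q)\subsetneq h_M(q)$. Finally, every $\nu:M\to\mathit{const}(D)$ is $g_M$ for some $g$ that agrees with $h$ outside $M$. ∎

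**Example 4.5.** For $q=\{R(x,y,u),R(y,z,u),S(u,v)\}$ we have $M=\{x,y,z\}$. Assigning $(a,b,b)$ to $(x,y,z)$, with $a\ne b$, gives $\{R(a,b,u),R(b,b,u),S(u,v)\}$. Assigning $(b,b,b)$ gives a proper subset. So no homomorphism extending the first assignment has a minimal image, whatever it does on $u$ and $v$. △

*Proof of Theorem 4.2.* Hardness is Proposition 3.2. For membership, let $(q,D,f)$ be the input.

*Checking the widths.* Given atoms $\alpha,\beta$ over the same relation, link positions $i$ and $j$ when $\alpha[i]=\alpha[j]$ or $\beta[i]=\beta[j]$. A common instance is a labelling of the positions by constants that is equal on linked positions and respects the constants of $\alpha$ and $\beta$. It exists iff no connected component carries two distinct constants, which is an NL test. We use this test to collect pointers to the variables of $M$, and reject if there are more than $k$. For the second statement we also test $\mathrm{hw}(q)\le\ell$, by Theorem 2.1.

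*Deciding relevance.* By Corollary 4.4, $f$ is relevant iff there are an atom $\alpha\in q$ and an assignment $\pi:M\cup\mathit{vars}(\alpha)\to\mathit{const}(D)$ such that
$$\pi(\alpha)=f,\qquad \pi_M\text{ is minimal},\qquad D\models\pi(q),$$
since the last condition says that $\pi$ extends to a homomorphism $q\to D$.

Guess $\alpha$ and $\pi_M$, which takes at most $k+1$ pointers. The value of any other variable of $\alpha$ is read from $f$, at the first position where that variable occurs in $\alpha$. The first condition is then checked in logarithmic space. So is the second, by running through the assignments $\nu:M\to\mathit{const}(D)$ and comparing atoms entry by entry. The third is an instance of evaluation. It is in NP, and by (1) and Theorem 2.1 it is in LogCFL when $\mathrm{hw}(q)\le\ell$. ∎

## 5 Relevance for Ontology-Mediated Queries

Under an ontology, one fact can satisfy atoms with different relation names. BFL account for this with the following parameter, in which $f$ ranges over the facts consistent with $\mathcal T$.

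**Definition 5.1** (Interaction width; BFL)**.** Let $(\mathcal T,q)$ be an OMQ. An atom $\alpha\in q$ is *interacting* if there is a fact $f$ for which one of the following holds:

- (a) $\{f\}\models_{\mathcal T}\alpha$ and $\{f\}\models_{\mathcal T}\beta$ for some other atom $\beta\in q$, each atom being read as a Boolean CQ;
- (b) two homomorphisms $\alpha\to I_f$ differ on a variable that one of them maps to a constant.

We write $J$ for the set of interacting atoms. The *interaction width* is $|J|$.

**Theorem 5.2** (BFL, Theorem 5.11)**.** *Fix $k,m,\ell$. For DL-Lite$_{\mathcal R}$ OMQs $(\mathcal T,q)$ of interaction width at most $k$, over ABoxes consistent with $\mathcal T$, relevance is in NP. It is in LogCFL if moreover $q$ has treewidth at most $m$, and in NL if moreover $q$ is acyclic with at most $\ell$ leaves.*

Let $\mathcal A$ be consistent with $\mathcal T$. From now on, supports are taken in $\mathcal A$ and relative to $\mathcal T$. Partition $q$ into *blocks*: the set $J$, if it is nonempty, and the singletons $\{\alpha\}$ with $\alpha\notin J$. By (a),
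$$\text{no fact of }\mathcal A\text{ entails atoms from two different blocks.} \tag{3}$$
Let $Y$ be the set of variables that occur in at least two blocks. Each of them occurs in an atom outside $J$.

**Lemma 5.3.** *The minimal supports of $q$ are exactly the unions $\bigcup_B S_B$ obtained by choosing $\nu:Y\to\mathit{const}(\mathcal A)$ and, for each block $B$, a minimal support $S_B$ of $\nu(B)$. Different choices give different unions, and $|S_B|\le|B|$ always holds.*

*Proof.* Each such union supports $q$, because the queries $\nu(B)$ share no variables. Conversely, let $S$ support $q$, and take $h:q\to\bigcup_{f\in S}I_f$ by (2). If $h(y)$ were anonymous for some $y\in Y$, all atoms containing $y$ would be mapped into the same $I_f$, contradicting (3). So $\nu=h|_Y$ takes values in $\mathit{const}(\mathcal A)$. As $S$ supports every $\nu(B)$, it contains one of the unions.

By (2), a match of $\nu(B)$ needs only one $I_f$ per atom. Minimality thus gives $|S_B|\le|B|$, and every fact of $S_B$ entails an atom of $B$.

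It remains to show that $\bigcup_B S'_B\subseteq\bigcup_B S_B$, for choices based on $\nu'$ and $\nu$, forces the two choices to coincide. By (3), $S'_B\subseteq S_B$ for every block $B$. For $B=\{\alpha\}$ with $\alpha\notin J$, both sets are therefore the same singleton $\{f\}$, so $\nu(\alpha)$ and $\nu'(\alpha)$ both map into $I_f$. Since (b) fails for $\alpha$, the assignments $\nu$ and $\nu'$ agree on $Y\cap\mathit{vars}(\alpha)$. These sets cover $Y$, so $\nu'=\nu$. Minimality of $S_B$ now gives $S'_B=S_B$ for every $B$. ∎

*Proof of Theorem 5.2.* *Checking the input.* Consistency, acyclicity and the number of leaves can be checked in NL, and treewidth in LogCFL. Membership in $J$ is also an NL test. Up to renaming, it suffices to consider facts $f$ over the relation names of the OMQ, the constants of $q$ and two further constants. Fact 2.2 decides (a), and also whether a variable of $\alpha$ can be mapped to a given constant of $I_f$. For (b), we further need to know whether it can be mapped to an anonymous element. Such a match lies on a word and its parent, so we guess that word letter by letter, remembering only the last two letters. We reject if $|J|>k$.

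*Deciding relevance.* By Lemma 5.3, the input fact $f$ is relevant iff, for some $\nu$ and some block $B$, it lies in a minimal support of $\nu(B)$, and $\mathcal A\models_{\mathcal T}\nu(B')$ for every block $B'$.

Guess $B$ and the restriction $\mu$ of $\nu$ to $Y\cap\mathit{vars}(B\cup J)$, a set of at most $2k+2$ variables. Guess a subset of $\mathcal A$ that contains $f$ and has at most $|B|$ facts. Using Fact 2.2, check that it is a minimal support of $\mu(B)$ and that $\mathcal A\models_{\mathcal T}\mu(J)$.

We must still decide whether $\mu$ extends to some $\nu$ with $\mathcal A\models_{\mathcal T}\nu(\alpha)$ for all $\alpha\notin J$. Let $\mathbf y_\alpha$ list the at most two variables of $\mu(\alpha)$ that belong to $Y$. If there are none, test $\mu(\alpha)$ directly. For the other atoms $\alpha\notin J$, take fresh names $R_\alpha$ and put
$$q^*=\{R_\alpha(\mathbf y_\alpha)\}_\alpha,\qquad D^*=\{R_\alpha(\mathbf a):\mathcal A\models_{\mathcal T}\mu(\alpha)[\mathbf y_\alpha\mapsto\mathbf a]\},$$
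where $\mathbf a$ ranges over tuples from $\mathit{const}(\mathcal A)$. The extension exists iff $D^*\models q^*$. Membership in $D^*$ is an NL test by Fact 2.2, and the graph of $q^*$ is a subgraph of that of $q$. Theorem 2.1 now gives the NP and LogCFL bounds.

Finally, if $q$ is acyclic with at most $\ell$ leaves, then at most $\ell$ variables of $q^*$ have degree three or more. Guess and store their values. The remaining variables form disjoint paths. Traverse each path, guessing values and checking atoms along the way while keeping only two consecutive values. This is an NL computation. ∎

## 6 Conclusion and Discussion

Bounded self-join width makes relevance easy because the minimality of an image $h(q)$ depends only on the values of $h$ on the self-join variables, and can be tested there by set inclusion. Once these values are fixed and one atom is pinned to the input fact, what remains is ordinary evaluation.

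**Counting Minimal Supports** BFL suggest that the tractability of counting minimal supports, known for interaction-free OMQs of bounded treewidth (Bienvenu, Figueira, and Lafourcade 2025b), should extend to bounded interaction width. Lemma 5.3 confirms this for DL-Lite$_{\mathcal R}$ OMQs of bounded interaction width and bounded treewidth over consistent ABoxes. It shows that the number of minimal supports is
$$\sum_{\nu:Y\to\mathit{const}(\mathcal A)}\ \prod_B\ \#\{\text{minimal supports of }\nu(B)\}.$$
Each factor can be tabulated in polynomial time by trying all sets of at most $|B|$ facts. After we enumerate the values of the at most $2k$ variables in $Y\cap\mathit{vars}(J)$, each nonconstant factor depends on one vertex or one edge of the graph of $q$. Variable elimination along a tree decomposition (Dechter 1999) then computes the sum in polynomial time.
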